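# The price of model selection for contextual bandits with many actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster, Krishnamurthy and Luo (2019) study nested linear contextual bandits with subgaussian, well-conditioned features. Without knowing the true dimension $d_\star$, they obtain regret $\tilde O(T^{2/3}d_\star^{1/3})$ or $\tilde O(T^{3/4}+\sqrt{Td_\star})$, up to factors polynomial in the number of actions $K$. We determine the best rates under the same assumptions when the dependence on $K$ must be polylogarithmic, as it is when $d_\star$ is known. If regret $B$ is allowed in dimension one, the optimal regret in dimension $d$ is, up to logarithms,
$$B+\sqrt{Td}+T\min\{d/B,\ (d/B^2)^{1/3}\}.$$
For polynomial-time algorithms the optimal exponent is $1/4$ in place of $1/3$, assuming the bipartite planted clique conjecture. In particular, the additive price of model selection is $T^{2/3}$ statistically and $T^{3/4}$ computationally. The key is a tradeoff: a signal that is hard to detect by uniform exploration must be easier to detect by playing near-optimal actions.

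## 1 Introduction

In a linear contextual bandit of known dimension $d$, a polynomial-time algorithm achieves regret $\tilde O(\sqrt{Td})$, with polylogarithmic dependence on the number of actions (Chu et al., 2011). Model selection asks for comparable regret when the learner has a nested sequence of feature maps and does not know which is the first to be correct.

Foster, Krishnamurthy and Luo (2019), henceforth FKL, gave the first such guarantee. They assume that the features are subgaussian and that their second moment, averaged over actions, is well conditioned. Uniform exploration can then detect a missing signal with far fewer samples than are needed to learn it. Their bounds carry an overhead of $T^{2/3}$ or $T^{3/4}$, as well as powers of $K$. The later lower bound of Zhu and Nowak (2022) for many actions uses badly conditioned features, so it does not apply. We ask: *under the assumptions of FKL, what does model selection cost when there are many actions?*

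We find the full tradeoff, both with and without a limit on computation. Three consequences are shown below.

| | FKL (with powers of $K$) | Polynomial time | Unrestricted |
|---|---|---|---|
| Least $a$ in $T^a+\sqrt{Td_\star}$ | $3/4$ | $3/4$ | $2/3$ |
| Least $\alpha$ in $T^\alpha d_\star^{1-\alpha}$ | $2/3$ | $\frac{3-\sqrt3}{2}\approx0.634$ | $2-\sqrt2\approx0.586$ |
| Regret, given $\tilde O(\sqrt T)$ at $d_\star=1$ | | $\min\{d_\star\sqrt T,\,T^{3/4}d_\star^{1/4}\}$ | $\min\{d_\star\sqrt T,\,T^{2/3}d_\star^{1/3}\}$ |

Each entry in the last two columns is attained with polylogarithmic dependence on $K$ and has optimal exponents. The lower bounds in the last column are unconditional. Those for polynomial time assume that bipartite planted clique is hard. So the $T^{3/4}$ term of FKL can be improved for many actions, but under this assumption no efficient algorithm improves it.

## 2 Preliminaries

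In each of $T$ rounds, a context and loss vector $(x_t,\ell_t)$ are drawn independently from an unknown distribution. The learner sees $x_t$, picks $a_t\in[K]$, and observes $\ell_t(a_t)$. With $f^\star(x,a)=\mathbb E[\ell(a)\mid x]$, we study the expected regret
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(f^\star(x_t,a_t)-\min_af^\star(x_t,a)\Big).$$

**Model selection with many actions.** The learner has feature maps $\phi^m(x,a)\in\mathbb R^{d_m}$ with $d_1<\dots<d_M$, each a prefix of the next. Let $m^\star$ be the least index for which $f^\star=\langle\beta^\star,\phi^{m^\star}\rangle$, and put $d_\star=d_{m^\star}$. We pad vectors with zeros when needed. The notation $\tilde O$ hides powers of $\log(KT)$, but never powers of $K$.

**Related work.** Zhu and Nowak (2022) show that regret $B$ in small dimension forces regret $\Omega(Td/B)$ in dimension $d$, in the spirit of Lattimore (2015). Corralling attains this tradeoff (Agarwal et al., 2017; Pacchiano et al., 2020). Consequently, for general features no bound $\tilde O(T^\alpha d_\star^{1-\alpha})$ with $\alpha<1$ is possible. Our results determine how much of this obstruction survives good conditioning.

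Marinov and Zimmert (2021) prove impossibility results for general policy classes. Chatterji et al. (2020) obtain oracle rates when every individual action has well-conditioned features. Muthukumar and Krishnamurthy (2022) drop the eigenvalue condition at the cost of slower rates, treating $K$ as a constant. The bounds of Ghosh et al. (2021) depend on the smallest nonzero coefficient of $\beta^\star$.

Our proofs borrow several ideas:

- Informative but costly actions appear in the sparse bandit lower bound of Hao et al. (2020).
- The $\sqrt d$ detection threshold for nonadaptive regression is classical (see Ingster et al., 2010).
- Turning planted bits into Gaussians and then rotating them follows Ma and Wu (2015) and Brennan et al. (2018).
- Our exploration policy follows Zanette et al. (2021), and testing an estimator for bias goes back to Hausman (1978).
- Lee et al. (2023) use high-order moments with sample splitting to estimate optimal policy values.

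**Technical preliminaries and assumptions.** Write $z\sim\mathsf{subG}(\tau^2)$ if $\|\langle v,z\rangle\|_{L_p}\le\tau\sqrt p$ for all unit vectors $v$ and all $p\ge1$. An instance is *admissible* if it satisfies the assumptions of FKL:

1. $\|\beta^\star\|_2\le1$.
2. For each $a$, $\phi^M(x,a)\sim\mathsf{subG}(\tau^2)$, and $\ell(a)-f^\star(x,a)\sim\mathsf{subG}(\tau^2)$ given $x$.
3. $\frac1K\sum_a\mathbb E[\phi^M(x,a)\phi^M(x,a)^\top]\succeq\gamma^2I$.

We treat $\gamma\le1\le\tau$ as known constants. Let $L$ be the least even integer above $C_0\log(KT)$, where $C_0=C_0(\tau,\gamma)$ is sufficiently large.

Our lower bounds use $\tau=3$ and $\gamma=1/2$, and the context is the array of feature vectors itself. Polynomial time means polynomial in $T$, $K$ and $d_M$. As is usual for reductions to Gaussian problems, we allow real arithmetic and Gaussian sampling.

Theorem 2 uses the following weak form of the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3).

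**Conjecture (BPC).** *Let $n_1,n_2\to\infty$ be polynomially related, and let $k_i\le n_i^{1/2-c}$ for a constant $c>0$. No randomized polynomial-time algorithm distinguishes, with error probability $o(1)$, a uniform matrix in $\{0,1\}^{n_1\times n_2}$ from one in which a uniformly random $k_1\times k_2$ submatrix has been set to one.*

## 3 The limits of model selection

Both lower bounds use two classes, with $d_1=1$ and $d_2=d+1$, and three kinds of action.

- One *safe* action has feature vector $0$.
- *Cheap* actions have features $(\Delta,u)$, for a small $\Delta>0$ and a random $u\in\mathbb R^d$.
- *Costly* actions have features $(1,u)$ with $u\sim N(0,I_d)$. At least a third of the actions are costly, which gives assumption 3.

The parameter is $\beta^\star=(1/2,\theta)$. If $\theta=0$, the safe action is optimal, and a learner with regret $B$ can afford about $B$ costly plays and $B/\Delta$ cheap plays. Under the alternative, $\|\theta\|_2\approx\Delta$ and some cheap action is often better than the safe one. A learner that fails to notice loses order $T\Delta$.

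### 3.1 Key idea: Hiding a signal from two kinds of exploration

The test of FKL uses uniform exploration alone. It detects $\theta$ when $B\Delta^2\gtrsim\sqrt d$, that is, when $\Delta\gtrsim(d/B^2)^{1/4}$. Our basic lemma shows that choosing actions adaptively improves such thresholds by at most a logarithm.

**Lemma 1.** *Fix weights $c_1,\dots,c_K\in[0,1]$, a budget $n$, and $\Delta$ with $\Delta^2L\le1/2$. In each of at most $T$ rounds, a learner sees fresh independent $g_1,\dots,g_K\sim N(0,I_r)$, picks $a$, and observes a response $y$ to $u=\sqrt{c_a}\,g_a$. It must stop before its total weight $\sum_tc_{a_t}$ exceeds $n$.*

*Under $P_0$, $y\sim N(0,1)$. Under $P_1$, a vector $\theta\sim N(0,\frac{\Delta^2}{r}I_r)$ is drawn once, and*
$$y\sim N(\langle\theta,u\rangle,v(u)),\qquad v(u)=\max\{1-\Delta^2\|u\|_2^2/r,\ 1/2\}.$$
*Then the laws of the transcript satisfy*
$$\mathrm{TV}(P_0,P_1)\le \frac{2nL\Delta^2}{\sqrt r}+\frac1{100T}.$$

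To hide $\theta$ from cheap plays too, we split the coordinates into $k$ blocks, give each block its own cheap action, and put $\theta$ in one block. The learner must now spread its cheap plays over $k$ actions. On the other hand, its costly plays face a problem of dimension only $d/k$. Up to logarithms, the signal stays hidden as long as
$$\Big(B+\frac{B}{k\Delta}\Big)\Delta^2\ll\sqrt{d/k}.$$
The best choice is $k=1/\Delta$, which gives $\Delta\approx(d/B^2)^{1/3}$. Our upper bound shows that no subgaussian construction does better.

### 3.2 Main results

For $q\in\{3,4\}$, define
$$\rho_q(d,B)=\min\big\{d/B,\ (d/B^2)^{1/q}\big\}.$$

**Theorem 1 (statistical lower bound).** *Let $K\ge3$, $1\le d\le T$, $B\ge\sqrt T$, and $(d_1,d_2)=(1,d+1)$. Suppose an algorithm has regret at most $B$ on every admissible instance with $m^\star=1$. Then on some admissible instance with $m^\star=2$,*
$$\mathrm{Reg}\ge\frac{cT}{\log(KT)}\min\Big\{\rho_3(d,B),\frac{\sqrt{Kd}}B\Big\}-B,$$
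*where $c>0$ is an absolute constant.*

**Theorem 2 (computational lower bound).** *Assume BPC. Fix $\delta\in(0,1]$, $b\in[1/2,1)$ and $\eta>0$. Put*
$$d=\lfloor T^\delta\rfloor,\qquad B=T^b,\qquad K=2T^3+1,\qquad R=T^{1-\eta}\rho_4(d,B),$$
*and suppose $R\ge B$ for large $T$. With $(d_1,d_2)=(1,d+1)$, no polynomial-time algorithm has, for all large $T$, regret at most $B$ on all admissible instances with $m^\star=1$ and at most $R$ on all those with $m^\star=2$.*

**Theorem 3 (matching algorithms).** *For each $q\in\{3,4\}$ and $B\ge\sqrt T$, there is an algorithm that, for any number of nested classes and every admissible instance, has*
$$\mathrm{Reg}\le\tilde O\big(B+\sqrt{Td_\star}+T\rho_q(d_\star,B)\big).$$
*For $q=4$ it runs in polynomial time.*

We record some consequences and limitations.

- The term $\sqrt{Td_\star}$ is necessary even when $m^\star$ is known (Appendix B.5). Theorems 1 and 3 therefore match up to logarithms whenever $K\ge\min\{d,(B^2/d)^{1/3}\}$.
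- With exploration rate $t^{-\kappa}$, FKL obtain $T^{1-\kappa}+T^{(1+\kappa)/2}d^{1/4}+\sqrt{Td}$, ignoring $K$. This is the second branch of $\rho_4$ at $B=T^{1-\kappa}$. Their curve is thus the computational frontier for $d\ge B^{2/3}$.
- FKL ask whether $\tilde O(\sqrt{Td_\star})$ is attainable in their setup. Theorem 1 with $d\asymp\min\{K,T^{1/3}\}$ shows that an additive $\tilde\Omega(\min\{\sqrt{KT},T^{2/3}\})$ is unavoidable. It gives no obstruction for constant $K$.
- Theorem 1 holds even if the context distribution is known. Theorem 2 needs it to be unknown.
- We have not optimized the logarithmic factors.

**Corollary 1.** *The entries in the last two columns of the table in Section 1 are attainable and have optimal exponents, under BPC in the polynomial-time case.*

### 3.3 Proof sketch

Theorem 1 formalizes the block construction. For Theorem 2 we replace the blocks by a structure that is hard to find. Almost all cheap actions have $u\sim N(0,I_d/k)$, but about one per round is shifted by $-\theta/\|\theta\|_2$. For $k\ll\sqrt d$, detecting the shifts is as hard as BPC. Without the shifts, Lemma 1 applies in the full dimension $d$.

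The difficulty is that the reduction must generate losses that depend on $\theta$ without knowing $\theta$. The all-ones vector has a known correlation with the indicator of the planted columns. We convert it into one noisy Gaussian observation of $\theta$, and spend that observation gradually to answer the learner's adaptive queries.

For Theorem 3 we eliminate actions in phases. With many actions, a small misspecification can be greatly amplified by least squares (Lattimore et al., 2020). We therefore test the *bias of the fitted model* instead of the square loss gap. At accuracy $\epsilon$, we obtain unbiased measurements of this bias with covariance at most $C$. Uniform plays ensure $\|C\|_2\lesssim1/B$, and near-optimal plays ensure $\phi^\top C\phi\lesssim\epsilon d/B$ for typical surviving features $\phi$.

A Euclidean test uses only the first fact and gives $q=4$. Together with subgaussianity, the two facts give $|\phi^\top C\phi'|\lesssim\sqrt{\epsilon d}/B$ for independent surviving features. A polynomial test of logarithmic degree succeeds when this is below $\epsilon^2$, which gives $q=3$.

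## 4 Discussion

Good conditioning makes model selection possible with many actions, at a polynomial price that depends on the computation available. Three questions remain.

1. What is the exact tradeoff under these assumptions for intermediate values of $K$?
2. Can Theorem 2 be based on ordinary planted clique, and how few actions does it need?
3. Does the computational gap persist when the context distribution is known?

## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020. arXiv:2005.08099.
- M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
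- N. Chatterji, V. Muthukumar, P. Bartlett. OSOM: A simultaneously optimal algorithm for multi-armed and linear contextual bandits. *AISTATS*, 2020.
- W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
- P. Diaconis, D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 1980.
- D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.
- A. Ghosh, A. Sankararaman, K. Ramchandran. Problem-complexity adaptive model selection for stochastic linear bandits. *AISTATS*, 2021.
- B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.
- J. Hausman. Specification tests in econometrics. *Econometrica*, 1978.
- Y. Ingster, A. Tsybakov, N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 2010.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
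- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- J. Lee, W. Kong, A. Pacchiano, V. Muthukumar, E. Brunskill. Estimating optimal policy value in general linear contextual bandits. arXiv preprint, 2023.
- Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.
- T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- V. Muthukumar, A. Krishnamurthy. Universal and data-adaptive algorithms for model selection in linear contextual bandits. *ICML*, 2022.
- A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore, C. Szepesvári. Model selection in contextual stochastic bandit problems. *NeurIPS*, 2020.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 2012.
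- A. Zanette, K. Dong, J. Lee, E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021.
- Y. Zhu, R. Nowak. Pareto optimal model selection in linear bandits. *AISTATS*, 2022.

## A Preliminaries for main results

Write $\|v\|_Q^2=v^\top Qv$. Call an event *negligible* if its probability is at most $e^{-cL}$, with $c>0$ depending only on $\tau$ and $\gamma$. Since $C_0$ is large, a union of polynomially many (in $K,T,L$) negligible events is negligible, and $L$ exceeds any fixed constant that we need. We use four standard facts.

**(F1) Tails.** If $z\sim\mathsf{subG}(\tau^2)$ and $Q\succeq0$, Minkowski's inequality gives $\|z^\top Qz\|_{L_p}\le2p\tau^2\operatorname{tr}Q$. So the event $z^\top Qz>\frac L2\operatorname{tr}Q$ is negligible. Also, $\max_a|\langle v,\phi^m(x,a)\rangle|\sim\mathsf{subG}(L)$ for unit $v$. Hence every policy has expected regret at most $2\sqrt L$ per round. By Cauchy–Schwarz, negligible events contribute $O(1)$ to the total regret.

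**(F2) Second moments.** Let $z_1,\dots,z_N\in\mathbb R^d$ be adapted and conditionally $\mathsf{subG}(L)$, with $N\ge d+L$. Outside a negligible event,
$$\Big\|\frac1N\sum_i\big(z_iz_i^\top-\mathbb E_{i-1}z_iz_i^\top\big)\Big\|_2\lesssim L\sqrt{(d+L)/N}.$$
This is the martingale Bernstein inequality on a $1/4$-net of size $9^d$, as in Vershynin (2012).

**(F3) Bernstein's inequality.** Let $X_i$ be independent with $\sum_i\mathbb E|X_i|^k\le k!\,h^k$ for all integers $k\ge2$. Then the event $|\sum_i(X_i-\mathbb EX_i)|>Lh$ is negligible.

**(F4) Relative deviations** (Boucheron et al., 2005, Theorem 5.1). Let $\hat P$ be the empirical law of $N$ samples from $P$. Over a class of events with growth function $S$, each of $\sup(P-\hat P)/\sqrt P$ and $\sup(\hat P-P)/\sqrt{\hat P}$ exceeds $t$ with probability at most $4S(2N)e^{-Nt^2/4}$.

## B Proofs from Section 3

### B.1 Proof of Lemma 1

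Put $\sigma^2=\Delta^2/r$. Under $P_1$, the posterior of $\theta$ after $t$ rounds is $N(\mu_t,\sigma^2I-D_t)$, where
$$D_t=\sigma^2I-\Big(\sigma^{-2}I+\sum_{s\le t}\frac{u_su_s^\top}{v(u_s)}\Big)^{-1}\preceq2\sigma^4\sum_{s\le t}u_su_s^\top .$$
Let $Q_t=\mu_t\mu_t^\top+D_t$. Halt the experiment at the start of round $t$ if some $g_a$ has $\|g_a\|_2^2>Lr$ or $g_a^\top Q_{t-1}g_a>L\operatorname{tr}Q_{t-1}$. The $g_a$ are fresh, so by (F1) this happens with probability at most $1/(100T)$ under either law. It remains to compare the halted experiments.

In these, $v(u_t)=1-\sigma^2\|u_t\|_2^2$ and $\operatorname{tr}D_t\le h:=2nL\Delta^4/r$. The predictive law of $y_t$ under $P_1$ is therefore
$$N\big(\langle\mu_{t-1},u_t\rangle,\ 1-u_t^\top D_{t-1}u_t\big),$$
with variance in $[1/2,1]$. Its KL divergence from $N(0,1)$ is at most
$$\tfrac12u_t^\top Q_{t-1}u_t\le\tfrac12c_{a_t}L\operatorname{tr}Q_{t-1}.$$

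Under $P_1$, $\mu_t$ is a martingale, and the law of total variance gives $\mathbb E_1\|\mu_T\|_2^2=\mathbb E_1\operatorname{tr}D_T\le h$. By Doob's inequality, $\mathbb E_1\max_t\operatorname{tr}Q_t\le5h$. The chain rule now gives
$$\mathrm{KL}(P_1\|P_0)\le\tfrac52nLh=5n^2L^2\Delta^4/r.$$
Pinsker's inequality completes the proof. ∎

### B.2 Proof of Theorem 1

For a small absolute constant $c_1$, set
$$k=\big\lfloor\min\{d,\ (K-1)/2,\ (B^2/d)^{1/3}\}\big\rfloor\ge1,\qquad r=\lfloor d/k\rfloor,\qquad\Delta=\frac{c_1\sqrt{kd}}{BL}.$$
Then $k\Delta\le c_1/L$ and $\Delta\asymp L^{-1}\min\{\rho_3(d,B),\sqrt{Kd}/B\}$. Let $c_0=\Pr(N(0,1)\le-10)$. We may assume $T\Delta\ge160B/c_0$, since otherwise the claimed bound is negative for small $c$.

**Instances.** Choose $k$ disjoint blocks of $r$ coordinates. Cheap action $j\in[k]$ has $u$ standard Gaussian on block $j$ and zero elsewhere. There is one safe action, and the other $K-1-k\ge K/3$ actions are costly. Features are independent across actions.

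The null instance has $\theta=0$ and $N(0,1)$ noise. An alternative has $\theta\neq0$ supported on one block $j$, with $\|\theta\|_2\le1/2$. Its noise is Gaussian with the variance $v$ of Lemma 1, evaluated on the block-$j$ coordinates of $u$. All these instances are admissible.

**Indistinguishability.** Let $N_0$ count costly plays and $N_j$ plays of cheap action $j$. Under the null,
$$\mathbb E\Big[N_0+\Delta\sum_{j=1}^kN_j\Big]\le2B.$$
So some $j$ has $\mathbb E[N_0+N_j]\le4B/(k\Delta)$. Put $n=40B/(k\Delta)$, which is at most $c_0T/4$. The event $E=\{N_0+N_j\le n\}$ has null probability at least $0.9$.

Draw $\theta\sim N(0,\frac{\Delta^2}rI_r)$ on block $j$. Apply Lemma 1 with weight one on action $j$ and the costly actions, and weight zero elsewhere. The learner is stopped just before it would violate $E$, and features outside block $j$ count as its internal randomness. Since $r\ge d/(2k)$,
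$$2nL\Delta^2/\sqrt r\le80\sqrt2\,c_1.$$
Thus $P_1(E)\ge0.8$ for small $c_1$.

**Regret.** With probability at least $0.8$ we have $\Delta/10\le\|\theta\|_2\le1/2$. Given such a $\theta$, action $j$ has mean loss at most $-\Delta/2$ with probability at least $c_0$, independently in each round. With probability at least $0.9$, this occurs in at least $c_0T/2$ rounds.

On $E$, the learner's mean loss is nonnegative in all but $c_0T/4$ rounds. So with probability at least $1/2$, $\theta$ is admissible and the sum of the gaps is at least $c_0T\Delta/8$. Hence some admissible $\theta$ gives $\mathrm{Reg}\ge c_0T\Delta/16$. ∎

### B.3 Proof of Theorem 2

We first show how one noisy copy of $\theta$ answers adaptive queries.

**Lemma 2.** *Given $Y\sim N(\theta,s^2I)$, one can answer adaptive queries $(u_t,v_t)$, in polynomial time and without knowing $\theta$, with responses whose conditional law is exactly $N(\langle\theta,u_t\rangle,v_t)$. This is possible for as long as $\sum_tu_tu_t^\top/v_t\prec s^{-2}I$.*

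**Proof.** Put $Y_0=Y$, $\Gamma_0=s^{-2}I$ and $\Gamma_t=\Gamma_{t-1}-u_tu_t^\top/v_t$. Since $\Gamma_t\succ0$, we have $h_t:=u_t^\top\Gamma_{t-1}^{-1}u_t<v_t$. Draw $\xi_t\sim N(0,v_t-h_t)$, and set
$$y_t=\langle u_t,Y_{t-1}\rangle+\xi_t,\qquad Y_t=Y_{t-1}-\frac{\xi_t}{v_t-h_t}\Gamma_{t-1}^{-1}u_t .$$
Suppose $Y_{t-1}\sim N(\theta,\Gamma_{t-1}^{-1})$ given $\theta$ and the learner's past. Then $(y_t,Y_t)$ is jointly Gaussian, $y_t$ has the required law, and $\operatorname{Cov}(Y_t,y_t)=0$. The Sherman–Morrison formula gives $\operatorname{Cov}(Y_t)=\Gamma_t^{-1}$, so the induction continues. ∎

**Parameters.** Put $\Delta=T^{-\eta/2}\rho_4(d,B)$. The definition of $\rho_4$ and the hypothesis $R\ge B$ give
$$\Delta\le T^{-\eta/2},\qquad B\Delta\le T^{-\eta/2}d,\qquad B\Delta^2\le T^{-\eta}\sqrt d,\qquad B/\Delta\le T^{1-\eta/2}.$$
Let $\zeta=\min\{\eta,\delta\}/8$, and define
$$d'=\lfloor\min\{\Delta^{-2},d-1\}\rfloor,\qquad \kappa=\lfloor T^{-\zeta}\sqrt{d'}\rfloor,\qquad k=\kappa/L^2,$$
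$$n=\frac{LB}{k\Delta},\qquad s^{-2}=L^2(n+d),\qquad\omega=\sqrt{\kappa/d'}.$$
Then $d'\gtrsim T^{8\zeta}$. For large $T$ we have $1\le k\le1/\Delta$ and $kn=o(T)$. Moreover,
$$\frac{nL\Delta^2}{\sqrt d}\lesssim L^4T^\zeta\max\Big\{\frac{B\Delta^2}{\sqrt d},\frac{B\Delta}d\Big\}=o(1),\tag{1}$$
$$\frac{\Delta^2/s^2+L}{\omega^2d}\lesssim L^5T^{2\zeta}\frac{B\Delta}d+L^2T^\zeta\Delta+\frac{LT^\zeta}{\sqrt d}=o(1).\tag{2}$$

**Instances.** There are $J=T^3$ cheap actions, $J$ costly actions and one safe action. In instance $\mathcal I_\theta$, each cheap action independently has
$$u=g/\sqrt k-\chi\,\theta/\|\theta\|_2,\qquad g\sim N(0,I_d),\quad\chi\sim\mathrm{Bernoulli}(1/J).$$
The noise is Gaussian with the variance $v(u)$ of Lemma 1, for $r=d$. In $\mathcal I_0$, we have $\theta=0$, cheap actions have $u=g/\sqrt k$, and the noise is $N(0,1)$.

Every unit projection of a feature vector is a mixture of Gaussians with means at most $\sqrt2$ in absolute value and variances at most $1$. So these instances are admissible when $\|\theta\|_2\le1/2$.

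Suppose an algorithm as in the theorem exists. We use it to solve BPC for a $T^5\times d'$ matrix with a planted $T^2\times\kappa$ submatrix. Let $S$ be the planted column set. In the unplanted case, let $S$ be any fixed set of $\kappa$ columns. Put $e=-\mathbf 1_S/\sqrt\kappa\in\mathbb R^d$.

**Step 1: Gaussian rows.** Keep the first $JT=T^4$ rows. Taking $j$ draws without replacement from a two-colour urn of size $N$ is within total variation $4j/N$ of drawing with replacement (Diaconis and Freedman, 1980). So, at a cost of $o(1)$, in the planted case each retained row is planted independently with probability $1/J$.

Let $\varphi$ be the standard normal density. Let $f_1$ be the density of $N(1/L,1)$ conditioned on $(-\infty,L/2]$. Then $f_1\le2\varphi$, so $f_0=2\varphi-f_1$ is a density. Replace each entry $i\in\{0,1\}$ by a draw from $f_i$, using rejection sampling. A uniform bit becomes exactly $N(0,1)$, and a planted bit becomes $N(1/L,1)$ up to total variation $e^{-\Omega(L^2)}$.

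Pad each row to length $d$ with standard Gaussians. Up to total variation $o(1)$, given $S$, the rows $z$ are now independent with law $N(-\chi\sqrt k\,e,I_d)$. Here $\chi\sim\mathrm{Bernoulli}(1/J)$ in the planted case and $\chi=0$ otherwise.

**Step 2: A noisy copy of $\theta$.** Draw $\theta^\circ\sim N(0,\frac{\Delta^2}dI)$ and $Y^\circ\sim N(\theta^\circ,s^2I)$, and let $\nu$ be the cosine of the angle between them. With probability $1-o(1)$ we have $\nu^2\lesssim(\Delta^2/s^2+L)/d$, and so $|\nu|\le\omega$ by (2). If $|\nu|>\omega$, answer arbitrarily.

The known unit vector $w=-\mathbf 1_{[d']}/\sqrt{d'}$ satisfies $\langle w,e\rangle=\omega$. The last basis vector $e_d$ is orthogonal to both $w$ and $e$. Draw a Haar orthogonal matrix $O$, and put
$$Y=\|Y^\circ\|_2\,O\Big(\frac\nu\omega w+\sqrt{1-\nu^2/\omega^2}\;e_d\Big),\qquad\theta=\|\theta^\circ\|_2\,Oe.$$
The reduction can compute $Y$, although it cannot compute $\theta$.

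The pair $(\theta,Y)$ has the same Gram matrix as $(\theta^\circ,Y^\circ)$, and both pairs are rotation invariant. They therefore have the same law, up to total variation $o(1)$.

**Step 3: Simulation.** In each round, use $J$ new rows as cheap actions, with $u=Oz/\sqrt k$, and generate the costly actions afresh. Given $(O,S,\theta^\circ,Y^\circ)$, the law of the contexts depends only on $\theta$. It is that of $\mathcal I_\theta$ in the planted case and that of $\mathcal I_0$ otherwise.

Give the algorithm the losses $\frac12\phi^1(x_t,a_t)+y_t$, where $y_t$ comes from Lemma 2 with $v_t=v(u_t)$. Assign weight $1$ to costly plays, $1/k$ to cheap plays and $0$ to safe plays. Output "planted" as soon as a play would push the total weight above $n$ or violate the condition of Lemma 2. If neither happens in $T$ rounds, output "unplanted".

**The unplanted case.** We first check that the condition of Lemma 2 holds while the weight is at most $n$. For a unit vector $h$, let $X_t=\max_a\langle h,g_{t,a}\rangle^2$, where $g_{t,a}$ is the standard Gaussian vector behind action $a$. Any sequence of plays of weight at most $n$ satisfies
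$$\sum_t\langle h,u_t\rangle^2\le nL+\sum_t(X_t-L)_+.$$
We have $\mathbb Ee^{(X_t-L)_+/4}\le1+\sqrt2Ke^{-L/4}\le1+1/T$. So the last sum exceeds $12d$ with probability at most $e^{1-3d}$. A union bound over a $1/4$-net shows that, with probability $1-o(1)$, every such sequence has
$$\Big\|\sum_tu_tu_t^\top/v_t\Big\|_2\le4(nL+12d)<s^{-2}.$$

The simulation is therefore within $o(1)$ of the experiment $P_1$ in Lemma 1. By (1), it is within $o(1)$ of a stopped run on $\mathcal I_0$. On $\mathcal I_0$ the expected weight is at most $4B/(k\Delta)=4n/L$. So we output "planted" with probability $o(1)$.

**The planted case.** The simulation is within $o(1)$ of a stopped run on $\mathcal I_\theta$, and $\|\theta\|_2\in[0.9\Delta,1.1\Delta]$ with probability $1-o(1)$. Each round independently has a shifted action with $\langle\theta,g\rangle\le0$ with probability at least $(1-1/\mathrm e)/2>0.31$. That action has mean loss at most $-0.4\Delta$. With probability $1-o(1)$ there are at least $0.3T$ such rounds.

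If we output "unplanted", the algorithm has played the safe action in all but $kn=o(T)$ rounds. Its gaps then sum to at least $T\Delta/10$. By Markov's inequality, this has probability at most $10R/(T\Delta)=o(1)$.

The test runs in polynomial time and errs with probability $o(1)$, contradicting BPC. ∎

### B.4 Proof of Theorem 3

#### B.4.1 The algorithm

The bound is trivial if $d_\star>T$. Following FKL, discard classes of dimension above $T$ and keep only the largest class in each dyadic range of dimensions. This at most doubles $d_\star$ and ensures $M\le L/4$.

We run independent copies of one procedure on epochs of doubling length. An epoch of length $H$ uses the $H/2$ contexts of the previous epoch as an unlabeled *stock*, and uses nothing else from the past. Each stock context is used at most once. It suffices to bound the regret of one epoch.

Put $N=\lfloor H/L^6\rfloor$ and $\lambda=L^{20}$. Epochs with $N=0$ cost $\tilde O(1)$, so assume $N\ge1$. Start with active sets $A(x)=[K]$. For $\epsilon=\frac12,\frac14,\dots$, let
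$$\mathcal M=\big\{m:\ \lambda d_m\le\min\{N\epsilon^2,\ \max(B\epsilon,B^2\epsilon^q)\}\big\}.$$
If $\mathcal M$ is empty or $B/\epsilon>N$, play any active action for the rest of the epoch. Otherwise run the following phase.

**1. Design.** For each $m\in\mathcal M$, take $N$ stock contexts $x_i$. Starting from $U_0=\epsilon NI$, put
$$\pi^m_i(x)=\arg\max_{a\in A(x)}\|\phi^m(x,a)\|_{U_{i-1}^{-1}},\qquad z_i=\phi^m(x_i,\pi_i^m(x_i)),\qquad U_i=U_{i-1}+z_iz_i^\top.$$
Let $G_m=U_N/N\succeq\epsilon I$, and define the width
$$w(x)=1\vee\max_{m\in\mathcal M}\max_{a\in A(x)}\|\phi^m(x,a)\|_{G_m^{-1}}/\sqrt{d_m}.$$
The exploration policy $\pi$ plays uniformly on $[K]$ with probability $\epsilon$. Otherwise it follows $\pi^m_i$ for a uniformly random pair $(m,i)$.

**2. Probes.** For $n\le N$, the subroutine $\mathsf{Probe}(m,n)$ draws independent $\xi_1,\dots,\xi_N\sim\mathrm{Bernoulli}(n/N)$.

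- If $\xi_i=1$, it takes $x_i$ from the next real round, plays $a_i\sim\pi(x_i)$, and records the loss $y_i$.
- If $\xi_i=0$, it takes $x_i$ from the stock and draws $a_i\sim\pi(x_i)$ without playing.

The *pool* $(x_i,a_i)_{i\le N}$ is i.i.d. and independent of $\xi$. With $\phi_i^j=\phi^j(x_i,a_i)$ and $V_j=\frac1N\sum_i\phi^j_i\phi_i^{j\top}$, the probe returns
$$V_m^{\dagger}\cdot\frac1n\sum_i\xi_iy_i\phi_i^m .$$

**3. Selection.** If $B\epsilon\ge B^2\epsilon^q$, the only candidate is $\max\mathcal M$. Otherwise the candidates are all $m\in\mathcal M$, in increasing order. For a candidate $m$, compute the fit $\hat\beta=\mathsf{Probe}(m,\lambda d_m/\epsilon^2)$.

For each $j\in\mathcal M$ with $j>m$, let $\Pi_j$ be the projection of $\mathbb R^{d_j}$ onto $\mathbb R^{d_m}\times\{0\}$ that is orthogonal for the matrix $V_j$ of the fit's pool. Run the test of Lemma 5 on $L^2$ independent copies of
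$$Z=(I-\Pi_j)\,\mathsf{Probe}(j,B/\epsilon).$$
Accept the first candidate that passes all its tests. The last candidate has no tests to pass.

**4. Elimination.** With $\hat f=\langle\hat\beta,\phi^m\rangle$ for the accepted fit, replace $A(x)$ by
$$\Big\{a\in A(x):\hat f(x,a)\le\min_{a'\in A(x)}\hat f(x,a')+4\epsilon w(x)\Big\}.$$

There are at most $L$ phases, and each uses at most $L^4$ batches of $N$ contexts. So neither the stock nor the epoch runs out.

#### B.4.2 Basic technical results

Fix a phase, and let $W_m$ be the second moment of $\phi^m$ under $\pi$. Call a pool *good* if, for all $j\in\mathcal M$ and $i\le N$,
$$\tfrac12W_j\preceq V_j\preceq2W_j,\qquad\|\phi_i^j\|_2^2\le Ld_j,\qquad f^\star(x_i,a_i)^2\le L/2.$$

**Lemma 3.** *Outside a negligible event, $G_m\preceq LW_m$ for all $m\in\mathcal M$, and all pools are good. Also $\mathbb E\,w(x)^2\le L^2$, where the expectation is over the design and a fresh context.*

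**Proof.** Let $\Lambda_m=\frac1N\sum_i\mathbb E_{i-1}z_iz_i^\top$. Then $W_m\succeq\epsilon\gamma^2I+\Lambda_m/(2M)$. Since $N\ge\lambda d_m/\epsilon^2$, the error in (F2) is at most $\epsilon\gamma^2/2$. Applied to the design, this gives $G_m\preceq\Lambda_m+2\epsilon I\preceq LW_m$. Applied to each pool, together with (F1), it shows that the pools are good.

The matrices $U_i$ increase, so
$$\mathbb E\max_{a\in A(x)}\|\phi^m(x,a)\|^2_{G_m^{-1}}\le\mathbb E\sum_i\|z_i\|_{U_{i-1}^{-1}}^2.$$
Outside a negligible event, $\|z_i\|_2^2\le Ld_m\le\epsilon N$ for all $i$. Each summand is then at most one, and the sum is at most
$$2\log\frac{\det U_N}{\det U_0}\le2d_m\log(1+L/\epsilon).$$
The negligible event adds at most $1$, by Cauchy–Schwarz. Divide by $d_m$ and sum over $m$. ∎

From now on, condition on such a design and on good pools. For a fit $\hat\beta$, let $\bar\beta$ be its mean given its pool.

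**Lemma 4.** *(a) If $m\ge m^\star$, then $\bar\beta=\beta^\star$.*

*(b) Outside a negligible event, the set of contexts with $\max_{a\in A(x)}|\langle\hat\beta-\bar\beta,\phi^m(x,a)\rangle|>\epsilon w(x)$ has probability at most $1/N$.*

*(c) If $j\ge m^\star$, the copies of $Z$ are independent, with mean $\beta^\star-\bar\beta$ and covariance at most $C_j:=\frac{L^3\epsilon}BG_j^{-1}$.*

**Proof.** We have
$$\bar\beta=V_m^{-1}\frac1N\sum_i\phi^m_if^\star(x_i,a_i).$$
This proves (a). It also shows that $\bar\beta=\Pi_j\beta^\star$ for $j\ge m^\star$, which gives the mean in (c).

On a good pool $\mathbb Ey_i^2\le L$. So a probe in (c) whose own pool has matrix $V_j'$ has covariance at most $\frac{L\epsilon}B(V_j')^{-1}\preceq\frac{4L\epsilon}BV_j^{-1}$. Since $V_j^{1/2}(I-\Pi_j)V_j^{-1/2}$ is an orthogonal projection,
$$(I-\Pi_j)V_j^{-1}(I-\Pi_j)^\top\preceq V_j^{-1}\preceq2LG_j^{-1}.$$
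This proves (c).

For (b), fix $x$ and $a\in A(x)$. Put $n=\lambda d_m/\epsilon^2$, $v=\phi^m(x,a)$, $s=\|v\|_{V_m^{-1}}$ and $c_i=v^\top V_m^{-1}\phi_i^m$. Then
$$\frac1N\sum_ic_i^2=s^2\le2Ld_mw(x)^2,\qquad|c_i|\le s\sqrt{\frac{2Ld_m}{\gamma^2\epsilon}}\le s\sqrt n,\qquad\mathbb E|y_i|^k\le k!\,L^{k/2}.$$
So (F3) applies to $X_i=c_i\xi_iy_i/n$ with $h=s\sqrt{L/n}$, and $Lh\le\epsilon w(x)$. A union bound over $a$, Fubini's theorem and Markov's inequality give (b). ∎

#### B.4.3 Testing the bias

Fix $j$, and put
$$\psi(x,a)=\frac{\phi^j(x,a)\,\mathbf 1\{a\in A(x)\}}{w(x)},\qquad p_j=\frac{L^2d_j}N,\qquad E_\theta=\Big\{x:\max_a|\langle\theta,\psi(x,a)\rangle|>\epsilon\Big\}.$$
Call $\theta\in\mathbb R^{d_j}$ *harmful* if $\Pr(x\in E_\theta)\ge p_j$. Tests are run only when $\lambda d_j\le B^2\epsilon^q$.

**Lemma 5.** *Suppose $\lambda d_j\le B^2\epsilon^q$. We are given $N$ stock contexts and $L^2$ independent vectors with common mean $\theta$ and covariance at most $C_j$. There is a test that, outside a negligible event, passes if $\theta=0$ and fails if $\theta$ is harmful. For $q=4$ it runs in polynomial time.*

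**Proof.** Drop the subscript $j$. We give a test with error at most $1/4$ that uses at most $L$ vectors. The majority of $L$ repetitions then has negligible error. Each $\psi(x,a)$ is $\mathsf{subG}(\tau^2)$, because $w\ge1$. Moreover,
$$\|C\|_2\le\frac{L^3}B,\qquad\|C\psi(x,a)\|_2\le\|C\|_2^{1/2}\|\psi(x,a)\|_C\le\frac{L^3\sqrt{\epsilon d}}B.\tag{3}$$

*Case $q=4$.* By (F1), a harmful $\theta$ has $\|\theta\|_2^2\ge\epsilon^2/L$. The statistic $\langle Z_1,Z_2\rangle$ has mean $\|\theta\|_2^2$ and variance at most $2\|C\|_2\|\theta\|_2^2+d\|C\|_2^2$. By (3), $\sqrt d\,\|C\|_2\le\epsilon^2/L^7$. Chebyshev's inequality shows that the threshold $\epsilon^2/(2L)$ works.

*Case $q=3$.* Let $\hat\Theta$ be the set of $\vartheta$ for which $E_\vartheta$ has empirical probability at least $p/2$ on the stock contexts. On $2N$ contexts, these events are determined by the signs of $4NK$ affine functions of $\vartheta$. So the growth function is at most $(4NK+1)^d$. Apply (F4) with $t=\sqrt p/4$. Outside a negligible event, $\hat\Theta$ contains all harmful vectors, and $\Pr(E_\vartheta)\ge p/4$ for all $\vartheta\in\hat\Theta$.

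For a tensor $\mathsf T$ of order $L$, put $\|\mathsf T\|_C^2=\langle\mathsf T,C^{\otimes L}\mathsf T\rangle$. Choose $\mathsf T$ of least norm subject to
$$\mathsf T(\vartheta,\dots,\vartheta)\ge1\quad\text{for all }\vartheta\in\hat\Theta,$$
and take $\mathsf T=0$ if this is infeasible. Since $L$ is even, the unknown population tensor
$$\mathsf T_0=\frac4{p\,\epsilon^L}\sum_a\mathbb E\,\psi(x,a)^{\otimes L}$$
is feasible. For independent contexts $x,x'$, subgaussianity and (3) give
$$\|\mathsf T\|_C^2\le\|\mathsf T_0\|_C^2=\frac{16}{p^2\epsilon^{2L}}\sum_{a,a'}\mathbb E\langle\psi(x,a),C\psi(x',a')\rangle^L\le\frac{16K^2}{p^2}\Big(\frac{\tau L^{7/2}\sqrt{\epsilon d}}{B\epsilon^2}\Big)^L\le L^{-6L}.$$
The last step uses $\sqrt{\epsilon d}\le B\epsilon^2L^{-10}$ and $p\ge1/N$.

Add independent $N(0,C)$ noise to each $Z_i$ to get $\tilde Z_i$. The test fails if $|\mathsf T(\tilde Z_1,\dots,\tilde Z_L)|\ge L^{-2L}$.

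If $\theta=0$, the statistic has second moment at most $2^L\|\mathsf T\|_C^2$. So the test fails with probability at most $(2/L^2)^L\le1/4$.

Now let $\theta$ be harmful. For a fixed $v$ with $\mu=\langle v,\theta\rangle\ne0$, put $s=\|v\|_C$. Then $\langle v,\tilde Z_i\rangle$ has mean $\mu$, variance at most $2s^2$, and density at most $1/(\sqrt{2\pi}s)$. Hence
$$\Pr\big(|\langle v,\tilde Z_i\rangle|\le L^{-2}|\mu|\big)\le\min\Big\{\frac{|\mu|}{L^2s},\frac{8s^2}{\mu^2}\Big\}\le2L^{-4/3}.$$
Start from $\mathsf T(\theta,\dots,\theta)\ge1$ and replace the arguments by $\tilde Z_1,\dots,\tilde Z_L$, one at a time. Given the earlier replacements, each one shrinks the absolute value by a factor of at most $L^2$, except with probability $2L^{-4/3}$. So the test fails with probability at least $1-2L^{-1/3}\ge3/4$. ∎

#### B.4.4 Final bound

Let $\mathrm{lo}(A)$ and $\mathrm{hi}(A)$ be the expectations over $x$ of the smallest and largest gap $f^\star(x,a)-\min_{a'}f^\star(x,a')$ among $a\in A(x)$. Initially $\mathrm{lo}=0$ and $\mathrm{hi}\le2\sqrt L$. Active sets only shrink, so $\mathrm{hi}$ never increases. Put
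$$\epsilon_\star=\max\big\{B/N,\ \sqrt{\lambda d_\star/N},\ \lambda\rho_q(d_\star,B)\big\}.$$
We show that the epoch has regret $\tilde O(H\epsilon_\star)$. This is trivial unless $\epsilon_\star\le1/2$.

**Accuracy.** Every phase with $\epsilon\ge\epsilon_\star$ is run, and has $m^\star\in\mathcal M$. Consider such a phase, ignoring negligible events.

If the accepted class has $m\ge m^\star$, then $\bar\beta=\beta^\star$. Otherwise the test with $j=m^\star$ passed, so $\beta^\star-\bar\beta$ is not harmful. In both cases, Lemma 4(b) gives $|\hat f-f^\star|\le2\epsilon w(x)$ on $A(x)$, outside a set of contexts of probability $\tilde O(d_\star/N)$.

Off this set, the best active action survives, and all survivors are within $8\epsilon w(x)$ of it. By (F1), the new active sets $A'$ satisfy
$$\mathrm{lo}(A')\le\mathrm{lo}(A)+\tilde O(d_\star/N),\qquad\mathrm{hi}(A')\le\mathrm{lo}(A)+8\epsilon\,\mathbb E_xw(x)+\tilde O(d_\star/N).$$
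By Lemma 3 and the monotonicity of $\mathrm{hi}$, we have $\mathbb E\,\mathrm{hi}(A)=\tilde O(\epsilon+\epsilon_\star)$ at the start of every phase, including those with $\epsilon<\epsilon_\star$. After the last phase it is $\tilde O(\epsilon_\star)$, so the remaining rounds cost $\tilde O(H\epsilon_\star)$.

**Cost of the probes.** Given the past, $\mathsf{Probe}(m,n)$ has expected regret at most $n(\mathrm{hi}(A)+2\epsilon\sqrt L)$. There are three kinds of probe.

- A test probe has $n=B/\epsilon$.
- A fit in a phase with $B\epsilon\ge B^2\epsilon^q$ has $\lambda d_m\le B\epsilon$, so $n\le B/\epsilon$.
- Any other fit has $m\le m^\star$, because candidate $m^\star$ has zero bias and passes all its tests. Since also $n\le N$, we get $n\le\sqrt{\lambda Nd_\star}/\epsilon$.

The values of $n$ in one phase thus sum to at most $\min\{H,\tilde O(H\epsilon_\star/\epsilon)\}$. Multiplying by $\tilde O(\epsilon+\epsilon_\star)$ shows that the phase costs $\tilde O(H\epsilon_\star)$.

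Finally, $H\epsilon_\star=\tilde O(B+\sqrt{Hd_\star}+H\rho_q(d_\star,B))$. Summing over phases and epochs proves the bound. Every step other than the $q=3$ test takes polynomial time. ∎

### B.5 Proofs for remaining results

**The term $\sqrt{Td}$.** We include this standard argument to confirm that it applies to admissible instances. Let $d\le T$. Take two actions, repeated if necessary, with features $\pm g$, where $g\sim N(0,I_d)$. Let the noise be standard Gaussian, and let $\beta$ be uniform on $\{\pm h\}^d$ with $h=1/(2\sqrt T)$.

Both actions reveal the same information. Given all the data and the other coordinates, the posterior mean of $\beta_i$ is $h\tanh(hS_i)$, where $S_i=\sum_tg_{t,i}(\beta_ig_{t,i}+\text{noise}_t)$. We have $\mathbb ES_i^2\le T+3h^2T^2$. By Jensen's inequality, the learner's posterior mean $\mu$ always satisfies $\mathbb E\|\mu\|_2^2\le\frac7{16}dh^2$. Each round therefore costs at least
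$$\sqrt{2/\pi}\,\big(h\sqrt d-\mathbb E\|\mu\|_2\big)\gtrsim\sqrt{d/T}.$$

**Proof of Corollary 1.** The two branches of $\rho_q(\cdot,B)$ meet at $d_B=B^{(q-2)/(q-1)}$, where $\rho_q=B^{-1/(q-1)}$. For any $\nu\in[1/q,1]$, the ratio $\rho_q(d,B)/d^\nu$ is largest at $d_B$.

For the first row, take $B=T^{1-1/q}$. Then $T\rho_q(d_B,B)=\sqrt{Td_B}=B$. Taking $\nu=1/2$, Theorem 3 gives regret $\tilde O(T^{1-1/q}+\sqrt{Td_\star})$.

For the second row, take $B=T^\alpha$. The identity $T\rho_q(d_B,B)=T^\alpha d_B^{1-\alpha}$ is equivalent to
$$\alpha=(1-\alpha)\big(q-1-(q-2)\alpha\big).$$
The root in $(1/2,1)$ is $2-\sqrt2$ for $q=3$ and $(3-\sqrt3)/2$ for $q=4$. Taking $\nu=1-\alpha$, Theorem 3 gives regret $\tilde O(T^\alpha d_\star^{1-\alpha})$.

In either row, suppose a smaller exponent were attainable. The algorithm would have regret at most $B'=BT^{-c}\ge\sqrt T$ in dimension one, for some $c>0$. It would also have regret $\tilde O(T\rho_q(d_B,B))$ in dimension $\lfloor d_B\rfloor+1$. Both quantities are polynomially smaller than $T\rho_q(d_B,B')$. This contradicts Theorem 1 (with $K=T$) for $q=3$, and Theorem 2 for $q=4$.

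For the third row, use Theorem 3 with $B=\sqrt T$, and Theorems 1 and 2 with $B=T^b$ for $b$ arbitrarily close to $1/2$. ∎
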